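\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Tc}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exponential Separation of Harvesting and Delayed Renewal\\ for a Resource with Stochastic Population Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the impulse control problem of Kharroubi, Lim and Ly Vath, in which a stochastic logistic resource is harvested at a fixed plus proportional cost and renewal orders mature after $m$ periods. Its value function has one variable for each pending order. Assume that natural renewal is positive and that the price is a geometric Brownian motion, possibly degenerate, with nonnegative drift. We prove that renewal decisions can ignore the stock, at a loss that is exponentially small in $m$ relative to the sum of the expected prices. The constants do not depend on the costs or on the horizon, and no concavity of the renewal yield is needed. We construct a strategy of accuracy $\eps$ on this scale, extended to include renewal costs, which uses $O(\log(1/\eps))$ pending orders at a time, whatever the delay. Examples show that exponential decay is the best possible order, and that it can fail without natural renewal.
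\end{abstract}

\noindent{\bf MSC Classification (2020):} 93E20, 49N25, 90C39, 91B76, 92D25.

\section{Introduction}

A forest planted today is cut decades later. In the meantime the standing stock grows, suffers random shocks and is harvested several times. Two questions follow. How much should the planting decision depend on the present stock? And how many of the cohorts that are not yet mature must the manager take into account?

When there is no delay, harvesting is well understood. We refer to \cite{AS98,LZ24} for diffusion models and to \cite{HT20} for harvesting combined with seeding. In discrete time, fixed costs lead to $(s,S)$ rules \cite{R74,ECGS10}, by the method of Scarf \cite{S60}. Kharroubi, Lim and Ly Vath \cite{KLL} introduced a model with immediate harvests, delayed renewal and random prices. They characterized its value function as the unique viscosity solution of a system of quasi-variational inequalities, and proposed an algorithm without an error bound. As in the general theory of execution delay \cite{BP09}, each pending order is a state variable. With yearly planting and a delay of forty years, there are forty such variables. The numerical examples of \cite{KLL} have one. The classical reduction to an inventory position \cite{BS95} is not available, because growth is nonlinear and harvests are not delayed.

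We show that, in this model, a long delay separates the two decisions. Suppose that natural renewal is positive and that the drift of the price is nonnegative. Let $m$ be the number of pending orders and $\Lambda$ the sum of the expected prices at the renewal dates. We obtain three results.
\begin{itemize}
\item Renewing without observing the stock costs at most $C\theta^m\Lambda$, where $\theta<1$. The constants do not depend on the costs, the horizon or the initial state (Theorem \ref{thm:gap}).
\item For $2\le\ell\le m$, an explicit strategy is optimal up to $C\theta^\ell\Lambda$ and a first order discretization error. It harvests by an $(s,S)$ rule that looks at the next $\ell$ arrivals. It renews by a rule that looks at the prices and the last $\ell-1$ orders (Theorem \ref{thm:scheme}). The work per period needed for a given accuracy is therefore bounded independently of the delay (Corollary \ref{cor:size}).
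\item For small arrivals and suitable initial states, the loss from not observing the stock is at least $c^m\Lambda$. If there is no natural renewal and the population is stochastically persistent, it can be as large as $c\Lambda/m^2$ (Theorem \ref{thm:lower}).
\end{itemize}

From the point of view of control theory, the closest results concern inventories with long lead times. That a delayed order may ignore the state was shown for lost sales in \cite{G16}, with an exponential rate in \cite{XG16}. For dual sourcing it was shown in \cite{XG18}, with an exponential rate in \cite{CLX26}. These exponential rates rest on convexity. Bai, Chen, Li and Stolyar \cite{BCLS23} treat general Markov decision processes with one immediate and one delayed control. They prove asymptotic optimality of open-loop delayed controls, either for bounded costs under a fast mixing assumption, or for linear dynamics with convex data. Exponential bounds for rolling horizons are known when the transition laws of different policies are assumed to overlap \cite{AS92,ZNQ25}. We borrow the rolling horizon and the contraction of oscillations from this last line of work.

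Our problem satisfies none of these assumptions. Fixed costs destroy concavity, rewards are unbounded, and the price does not mix. The controlled stock need not mix either. For instance, if all arrivals equal $g_0$, the rule ``at each date, cut everything if the stock exceeds $g_0$'' produces a cycle of period two that is never forgotten. Our main step is to prove that an \emph{optimal} rule cannot behave in this way, whatever the costs (Lemma \ref{lem:coupling}). A small stock grows faster than its value is discounted, as in Clark's condition against extinction \cite{C73}. So if it is optimal to cut almost everything, there must be a definite chance that the next cut will be postponed. During this wait two trajectories can be coupled. We then use the resulting estimate to turn renewal into a control problem in which the stock does not appear.

Section \ref{sec2} sets up the problem. Section \ref{sec3} states the separation theorem and the lower bounds. Section \ref{sec4} gives the approximation scheme and the strategy. The proofs are collected in Section \ref{sec5}.

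\section{Problem formulation}\label{sec2}

\subsection{The control problem}

Let $B$ and $W$ be independent Brownian motions, with augmented filtration $(\Fc_t)$. Fix a period $\Delta>0$ and integers $2\le m\le n$. The renewal dates are $t_i=i\Delta$, the delay is $\delta=m\Delta$ and the horizon is $T=n\Delta$. The stock $R$ starts from $r\ge0$ and, between its jumps, follows
\begin{equation}\label{logistic}
dR_t=\eta R_t(\lambda-R_t)\,dt+\gamma R_t\,dB_t ,\qquad \eta,\lambda,\gamma>0 .
\end{equation}
The selling price $P$ and the renewal price $Q$ start from $p,q>0$ and satisfy
\[
dP_t=\mu P_t\,dt+\sigma P_t\,dW_t,\qquad dQ_t=\rho Q_t\,dt+\varsigma Q_t\,dW_t .
\]
Throughout the paper, $0\le\mu\le\bar\mu$ and $0\le\sigma\le\bar\sigma$ for given bounds $\bar\mu,\bar\sigma$. In particular, a constant price is allowed.

Let $K>0$, let $g_0\ge0$ be the natural renewal, and let the yield $g:[0,K]\to\R_+$ be nondecreasing. Put $\bar a=g_0+g(K)$. A strategy $\alpha$ has two parts.
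\begin{itemize}
\item For $1\le i\le n-m$, an $\Fc_{t_i}$-measurable order $\xi_i\in[0,K]$. At time $t_i$, $1\le i\le n$, the stock increases by the \emph{arrival}
\[
A_i=a_i\quad(i\le m),\qquad A_i=g_0+g(\xi_{i-m})\quad(i>m).
\]
The given vector $(a_1,\dots,a_m)\in[g_0,\bar a]^m$ describes the orders pending at time $0$.
\item An almost surely finite nondecreasing sequence of stopping times $\tau_k\le T$, at which $\Fc_{\tau_k}$-measurable amounts $\zeta_k\ge0$ are removed. We require $R\ge0$.
\end{itemize}
An arrival precedes any harvest made at the same date. We write $R_{[j]}$ for the stock at $t_j$ after the arrival and before harvesting, with $R_{[0]}=r$.

Given costs $c_1,c_2,c_3\ge0$, put $U_0(r,p)=((p-c_1)r-c_2)^+$ and
\[
J(\alpha)=\E\Big[\sum_k\big((P_{\tau_k}-c_1)\zeta_k-c_2\big)+U_0(R_T,P_T)-\sum_{i=1}^{n-m}(Q_{t_i}+c_3)\xi_i\Big],\qquad v=\sup_\alpha J(\alpha).
\]
The positive part of the integrand is integrable by Lemma \ref{lem:basic}. For $a_i=g_0$, this is the problem of \cite{KLL} with zero initial wealth. We have only omitted orders that mature after $T$ and infinite sequences of harvests, neither of which helps in that model.

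A strategy is \emph{blind} if each $\xi_i$ depends only on $(W_s)_{s\le t_i}$. Its harvests may use all the available information. Let $v^b$ be the supremum of $J$ over blind strategies. We measure errors on the scales
\[
\Lambda=\sum_{i=1}^n\E[P_{t_i}],\qquad \Lambda'=\sum_{i=1}^{n-m}\E[Q_{t_i}+c_3].
\]
If $g_0>0$ and $p\ge2(c_1+c_2/g_0)$, selling $g_0$ at each date shows that $v\ge g_0\Lambda/2$. A bound in terms of $\Lambda$ is then a bound on the relative error.

\medskip
\noindent{\bf Constants.} The symbols $C<\infty$ and $c,\theta\in(0,1)$ denote constants that depend only on $\eta,\lambda,\gamma,\Delta,g_0,\bar a,\bar\mu,\bar\sigma$. They may change from line to line.

\subsection{Value functions with known arrivals}

Put $b=\eta\lambda-\gamma^2/2$. The flow of \eqref{logistic} is
\begin{equation}\label{flow}
\Phi_{s,t}(x)=\frac{xG_{s,t}}{1+\eta x\int_s^tG_{s,u}\,du},\qquad G_{s,t}=e^{b(t-s)+\gamma(B_t-B_s)} .
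\end{equation}
It is increasing and concave in $x$. Fix $N\ge1$ and $h=\Delta/N$. A \emph{grid strategy} harvests only at multiples of $h$ in $[0,T)$, at most once at each of them. Define
\begin{align*}
\Pc\varphi(r,p)&=\E\big[\varphi(\Phi_{0,h}(r),P_h)\,\big|\,P_0=p\big],\\
\Hc\varphi(r,p)&=\max\Big\{\varphi(r,p),\ \max_{0\le y\le r}\big[\varphi(y,p)+(p-c_1)(r-y)-c_2\big]\Big\},\\
\Tc_a\varphi&=(\Hc\Pc)^N\big[\varphi(\cdot+a,\cdot)\big],\\
U_k(\cdot\,;a_1,\dots,a_k)&=\Tc_{a_1}\cdots\Tc_{a_k}U_0 .
\end{align*}
Thus $U_k$ is the value of harvesting on the grid for $k$ periods with known arrivals, and then liquidating.

Let $\Cc$ be the set of continuous functions $\varphi\ge0$ on $\R_+\times(0,\infty)$ that are bounded by a multiple of $(1+r)p$, are nondecreasing in $r$, and satisfy
\begin{equation}\label{Kconc}
\varphi(wx+(1-w)z,p)\ge w\big(\varphi(x,p)-c_2\big)+(1-w)\varphi(z,p),\qquad x\le z,\ w\in[0,1].
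\end{equation}
This set is convex. The next result is the argument of Scarf \cite{S60} and Reed \cite{R74}, which we include for completeness.

\begin{Proposition}\label{prop:sS}
The class $\Cc$ contains $U_0$ and is stable under $\Pc$, $\Hc$ and $\Tc_a$. For $\varphi\in\Cc$ there are Borel functions $0\le S(p)\le s(p)\le\infty$ such that the maximum in $\Hc\varphi$ is attained by harvesting down to $S(p)$ if $r>s(p)$, and by doing nothing otherwise. Either $S(p)=s(p)=\infty$, or $s(p)<\infty$, $p>c_1$ and $S(p)$ maximizes $\varphi(r,p)-(p-c_1)r$ over $r\in\R_+$.
\end{Proposition}

\begin{proof}
Continuity and the growth bound are clearly preserved. If $\varphi$ is nondecreasing and satisfies \eqref{Kconc}, so does its composition with an increasing concave map. This settles $\Pc$ and the shift by $a$.

Fix $p$. The function $\psi(r)=\varphi(r,p)-(p-c_1)r$ satisfies \eqref{Kconc}. Let $O=\{r:\psi(r)<\max_{[0,r]}\psi-c_2\}$. This open set does not contain $0$, and it is empty if $p\le c_1$. If $O$ is empty, then $\Hc\varphi(\cdot,p)=\varphi(\cdot,p)$ and we put $S=s=\infty$.

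Let $r\in O$, and choose $x<r$ with $\psi(r)<\psi(x)-c_2$. Then \eqref{Kconc} gives $\psi(z)<\psi(r)$ for all $z>r$. Hence $O=(s,\infty)$, the function $\psi$ has a smallest maximizer $S\le s$, and $\psi(s)=\psi(S)-c_2$. Both $s$ and $S$ are Borel in $p$, since they can be described by countably many values of $\varphi$. We obtain $\Hc\varphi(r,p)=(p-c_1)r+\psi(r\wedge s)$, which is nondecreasing in $r$.

It remains to check \eqref{Kconc} for $\psi(\cdot\wedge s)$ at points $x<y<z$. If $z\le s$, there is nothing to prove. If $y\ge s$, use $\psi(s)=\max\psi-c_2$. If $y<s<z$, apply \eqref{Kconc} to $x,y,s$. The weight of $x$ is then smaller than for $x,y,z$, and we conclude from $\psi(s)\ge\psi(x)-c_2$. Finally, $U_0=\Hc0$.
\end{proof}

By backward induction, $\Tc_{a_1}\cdots\Tc_{a_k}\varphi$ is the largest expected value of the net harvest revenue on $[0,t_k)$ plus $\varphi(R_{[k]},P_{t_k})$, over harvests on the grid. It is attained, for all initial states at once, by harvesting down to $S_t(P_t)$ when the stock exceeds $s_t(P_t)$ at the grid time $t$. We call this the \emph{threshold rule} of $\Tc_{a_1}\cdots\Tc_{a_k}\varphi$. The same statements hold conditionally at any grid time, provided that the arrivals involved are known at that time.

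\section{Separation of harvest and renewal}\label{sec3}

\subsection{Loss of memory}

For $\ell\ge2$ and $a\in[g_0,\bar a]^\ell$, the gain from one more period of exploitation is
\[
D_\ell(r,p;a)=U_\ell(r,p;a_1,\dots,a_\ell)-U_{\ell-1}(r,p;a_1,\dots,a_{\ell-1}).
\]
Our basic estimate says that this gain hardly depends on the initial stock.

\begin{Proposition}\label{prop:memory}
Assume $g_0>0$. For all $N\ge1$, $\ell\ge2$, $a\in[g_0,\bar a]^\ell$, $p>0$ and $x,y\ge0$,
\[
|D_\ell(x,p;a)-D_\ell(y,p;a)|\le C\theta^\ell\,pe^{\mu t_\ell}.
\]
\end{Proposition}
The proof is given in Section \ref{sec:memory}.

\subsection{The value of observing the stock}

\begin{Theorem}[Exponential separation]\label{thm:gap}
Assume $g_0>0$. For all $2\le m\le n$, all costs and all initial data,
\[
0\le v-v^b\le C\theta^m\Lambda .
\]
\end{Theorem}

The constants are uniform as $\mu$ and $\sigma$ tend to $0$. When both prices are constant, $\Lambda=np$ and the blind strategies that we construct have deterministic orders. A planting calendar fixed in advance then loses at most $Cp\,\theta^m$ per period, for every fixed cost $c_2$.

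The next theorem shows that the order of decay cannot be improved, and that the assumption $g_0>0$ cannot be dropped. Put
\[
r_*=\tfrac{\lambda}{2}\,e^{-(2\eta\lambda+\gamma^2)\Delta}.
\]

\begin{Theorem}[Lower bounds]\label{thm:lower}
Let $g(e)=e$, $\rho=\mu$, $\varsigma=\sigma$ and $4(g_0+K)\le r_*$. The costs are arbitrary. Take $n=m+2$ and $a_1=\dots=a_m=g_0$. For every $m\ge2$ there are initial values $r,p,q>0$ such that
\begin{enumerate}[(i)]
\item $v-v^b\ge c^m\Lambda$, if $g_0>0$;
\item $v-v^b\ge c\,\Lambda/m^2$, if $g_0=0$ and $\eta\lambda>\gamma^2/2$.
\end{enumerate}
\end{Theorem}

In these examples the initial prices are large, and in (ii) the initial stock is exponentially small in $m$. We do not identify the best value of $\theta$. The two theorems are proved in Sections \ref{sec:main} and \ref{sec:lower}.

\section{Approximation scheme}\label{sec4}

Fix $N\ge1$ and a window $2\le\ell\le m$. Orders are taken from the finite set $E_N=\{0,K/N,\dots,K\}$. We write $a_{i:j}=(a_i,\dots,a_j)$.

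\subsection{Approximation of the value function}

\paragraph{Harvesting step.} For each sequence $a$ of $\ell$ consecutive arrivals, compute
\[
f(p;a)=D_\ell(0,p;a),\qquad \bar f(p;a)=\E\big[f(P_{(m-\ell)\Delta};a)\,\big|\,P_0=p\big].
\]

\paragraph{Renewal step.} Put $w_{n-m+1}=0$. For $i=n-m,\dots,1$ and a sequence $d$ of $\ell-1$ arrivals, define
\begin{multline}\label{w}
w_i(p,q;d)=\max_{e\in E_N}\Big\{\bar f\big(p;d,g_0+g(e)\big)-(q+c_3)e\\
+\E\big[w_{i+1}\big(P_\Delta,Q_\Delta;d_{2:\ell-1},g_0+g(e)\big)\,\big|\,P_0=p,\ Q_0=q\big]\Big\}.
\end{multline}
The stock does not appear in this recursion. Our approximation of $v$ is
\begin{equation}\label{vhat}
\hat v=U_{\ell-1}(r,p;a_{1:\ell-1})+\sum_{j=0}^{m-\ell}\E\big[f(P_{t_j};a_{j+1:j+\ell})\big]+\E\big[w_1(P_\Delta,Q_\Delta;a_{m-\ell+2:m})\big].
\end{equation}
Each term involves at most $\ell$ consecutive pending orders, and only the first involves $r$.

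\subsection{A nearly optimal strategy}

The strategy $\hat\alpha$ is defined as follows.

\paragraph{Renewal orders.} At time $t_i$, order the smallest maximizer in \eqref{w} at the point
\[
(P_{t_i},Q_{t_i};A_{i+m-\ell+1:i+m-1}).
\]

\paragraph{Harvest orders.} On $[t_j,t_{j+1})$, put $k=\min(\ell,n-j)$ and use the first period of the threshold rule of $U_k(\cdot\,;A_{j+1:j+k})$. These arrivals are known at time $t_j$, because $k\le m$.

\begin{Theorem}\label{thm:scheme}
Assume $g_0>0$. For all $2\le\ell\le m\le n$ and $N\ge1$, the strategy $\hat\alpha$ is blind and
\[
\hat v-C\theta^\ell\Lambda\ \le\ J(\hat\alpha)\ \le\ v\ \le\ \hat v+C\theta^\ell\Lambda+\frac{C(1+r^2)\Lambda+K\Lambda'}{N}.
\]
\end{Theorem}

\subsection{Size of the computation}

By an \emph{elementary operation} we mean one of the following, performed on functions of at most the three variables $(r,p,q)$: a shift, an application of $\Pc$ or $\Hc$, an expectation over the prices, or a linear combination or maximum of two functions. We count these operations and do not analyze their spatial discretization.

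\begin{Corollary}\label{cor:size}
Assume $g_0>0$ and let $\eps\in(0,1)$. For every $m$, the value $v$ and a strategy can be obtained with error at most $\eps\big((1+r^2)\Lambda+K\Lambda'\big)$ in $n\exp\big(C\log^2(2/\eps)\big)$ elementary operations. Each decision of this strategy uses at most $C\log(2/\eps)$ pending orders.
\end{Corollary}

By comparison, backward induction on the original problem, with the same grid, handles $(N+1)^m$ configurations of pending orders at a typical date.

\section{Proof of the main results}\label{sec5}

We write $\Pi_t=(P_t-c_1)^+$. Since $\mu\ge0$, this is a submartingale. A \emph{free} stock is one that is never harvested.

\subsection{Estimates on the stock}

\begin{Lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item For $s<t$, the variable $\Phi_{s,t}(\infty)=\sup_x\Phi_{s,t}(x)$ has moments of all orders, and $\P(\Phi_{s,t}(\infty)\le z)>0$ for every $z>0$.
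\item If two stocks $X,Y$ have the same jumps on $(s,t]$, then
\[
X_t-Y_t=(X_s-Y_s)\,G_{s,t}\exp\Big(-\eta\int_s^t(X_u+Y_u)\,du\Big).
\]
In particular, raising an arrival or deleting a harvest raises the stock and leaves the other harvests feasible.
\item If the stock at time $s$ is $x$ before harvesting, and there is no arrival in $(s,t)$, then
\begin{gather}
\frac{R_{t-}}{G_{s,t}}+\sum_{s\le\tau_k<t}\frac{\zeta_k}{G_{s,\tau_k}}\le x,\label{budget}\\
\E\Big[\Pi_tR_{t-}+\sum_{s\le\tau_k<t}\Pi_{\tau_k}\zeta_k\,\Big|\,\Fc_s\Big]\le xe^{\eta\lambda(t-s)}\E[\Pi_t\,|\,\Fc_s].\label{revenue}
\end{gather}
\item Let $0<y\le\lambda$ and $t\in[\Delta/4,\Delta]$. The solution of \eqref{logistic} started from $y$ and killed on leaving $(y/4,2y)$ has, at time $t$, a density at least $c/y$ on $[y/2,y]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By \eqref{flow}, $\Phi_{s,t}(\infty)=(\eta\int_s^tG_{u,t}^{-1}du)^{-1}\le\sup_{s\le u\le t}G_{u,t}/(\eta(t-s))$. This gives the moments. The second claim follows from the full support of Wiener measure.

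(ii) The difference solves a linear equation.

(iii) The ratio $R_u/G_{s,u}$ is nonincreasing between harvests, which gives \eqref{budget}. Multiply \eqref{budget} by $\Pi_tG_{s,t}$ and use
\[
\E[\Pi_tG_{\tau,t}\,|\,\Fc_\tau]=e^{\eta\lambda(t-\tau)}\E[\Pi_t\,|\,\Fc_\tau]\ge\Pi_\tau
\]
for stopping times $\tau\le t$.

(iv) The process $\log(R/y)$ has volatility $\gamma$ and drift $z\mapsto b-\eta ye^z$. On $(-\log4,\log2)$, this drift and its derivative are bounded uniformly in $y$. By It\^o's formula, the Girsanov density with respect to $\gamma B$ is bounded below by a constant on paths that stay in this interval. We conclude because killed Brownian motion has a positive continuous transition density.
\end{proof}

\begin{Lemma}\label{lem:grid}
Let $g_0\ge0$. For every strategy $\alpha$ there is a grid strategy $\alpha'$ with the same renewal orders such that $J(\alpha')\ge J(\alpha)-C(1+r^2)\Lambda/N$.
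\end{Lemma}

\begin{proof}
By Lemma \ref{lem:basic}(ii), we may delete all harvests with $P_{\tau_k}\le c_1$. Let $\tau'_k$ be the first multiple of $h$ not smaller than $\tau_k$. Let $R'$ have the same arrivals as $R$, and be harvested down to $R_t$ at each grid time $t\le T$. By the linear equation for $R'-R$, the amount harvested at $t$ is
\[
\sum_{k:\,\tau_k'=t}\zeta_kG_{\tau_k,\tau'_k}e^{-I_k},\qquad I_k=\eta\int_{\tau_k}^{\tau_k'}(R_u+R'_u)\,du\ge0 .
\]
The number of harvests does not increase. A harvest at $T$ can be merged with the liquidation, since $\Hc U_0=U_0$. Now
\[
(P_{\tau'_k}-c_1)G_{\tau_k,\tau'_k}e^{-I_k}\ge(P_{\tau'_k}-c_1)G_{\tau_k,\tau'_k}-P_{\tau'_k}G_{\tau_k,\tau'_k}I_k .
\]
The first term on the right has $\Fc_{\tau_k}$-conditional mean at least $P_{\tau_k}-c_1$. So the loss is at most $\E\sum_k\zeta_kP_{\tau'_k}G_{\tau_k,\tau'_k}I_k$.

Put $\bar R_0=r$, $\bar R_j=\bar a+\Phi_{t_{j-1},t_j}(\infty)$ for $j\ge1$, and $G^*_j=\sup_{t_j\le s\le t\le t_{j+1}}G_{s,t}$. On $[t_j,t_{j+1})$, both stocks and the total harvest are at most $\bar R_jG_j^*$, by \eqref{budget}. As $B$ and $W$ are independent, this period contributes at most
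\[
2\eta h\,\E\big[\bar R_j^2(G^*_j)^3\big]\,\E\Big[\sup_{[t_j,t_{j+1}]}P\Big]\le Ch(1+r^2)\E[P_{t_{j+1}}].
\]
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Coupling of optimally harvested stocks}

Once the price path is fixed, a threshold rule has deterministic thresholds, and the stock is a Markov process driven by $B$.

\begin{Lemma}\label{lem:coupling}
Assume $g_0>0$. Let $N\ge1$, $\varphi\in\Cc$ and $a,a'\in[g_0,\bar a]$. Let the stock be harvested on $[0,2\Delta)$ by the threshold rule of $\Tc_a\Tc_{a'}\varphi$. There is a Borel set $\Gc$ of price paths on $[0,2\Delta]$ with the following properties.
\begin{enumerate}[(i)]
\item $\P(P\in\Gc)\ge c$ for every initial price.
\item For each price path in $\Gc$ and any two initial stocks $x,y\ge g_0$, the two laws of $R_{[2]}$ are at total variation distance at most $1-c$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\eps\in(0,\min(1,\Delta))$ satisfy $\eps^2\le\min(g_0,\lambda)$. It will be fixed in Step 2, in terms of the same parameters as $C$. Let $t^*$ be the first grid time $t\le\Delta/2$ at which $S_t(P_t)<\eps^2$, with $t^*=\infty$ if there is none. It depends on the price only.

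\medskip
\noindent{\bf Step 1: price paths with $t^*=\infty$.}
On $[0,\Delta/2]$, every harvest leaves at least $\eps^2$, and no harvest occurs while $R\le\eps^2$. The stock starts at or above $\eps^2$. So at the first time it is at most $\eps^2/2$, it equals $\eps^2/2$, provided that this time lies in $[0,\Delta/2]$. This time is at most $\Delta/4$ with probability at least $\P(\Phi_{0,\Delta/4}(\infty)\le\eps^2/2)>0$.

Apply the strong Markov property and Lemma \ref{lem:basic}(iv) with $y=\eps^2/2$. The law of $R_{\Delta/2}$ dominates a positive multiple of Lebesgue measure on $[\eps^2/4,\eps^2/2]$, and this multiple does not depend on the initial stock. Thus (ii) holds for these paths.

\medskip
\noindent{\bf Step 2: a deep cut predicts a wait.}
Work on $\{t^*=t\}$, where $t\le\Delta/2$. In this step, expectations, norms and variances are conditional on $\Fc_t$. We have $P_t>c_1$, so
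\[
\bar\Pi:=\E[\Pi_\Delta]\ge\Pi_t>0 .
\]
Let $u=\Tc_{a'}\varphi$ be the value at time $\Delta$. Let $\tilde u(r)$ be the value at time $t$ of the stock $r$ if it is not harvested at $t$. The target $S=S_t(P_t)<\eps^2$ maximizes $\tilde u(r)-\Pi_tr$, and $\tilde u$ is nondecreasing. Hence
\[
\tilde u(\eps)-\tilde u(\eps^2)\le\tilde u(\eps)-\tilde u(S)\le\eps\bar\Pi .
\]
Let $X$ and $Y$ be the free stocks started at time $t$ from $\eps$ and $\eps^2$, both receiving the arrival $a$ at time $\Delta$. Clearly $\tilde u(\eps)\ge\E[u(X_\Delta,P_\Delta)]$. By \eqref{revenue} and the monotonicity of $u$, we also have $\tilde u(\eps^2)\le\E[u(Y_\Delta,P_\Delta)]+\eps^2e^{\eta\lambda\Delta}\bar\Pi$. Therefore
\begin{equation}\label{up}
\E\big[u(X_\Delta,P_\Delta)-u(Y_\Delta,P_\Delta)\big]\le\eps\bar\Pi\,(1+\eps e^{\eta\lambda\Delta}).
\end{equation}

Let $\tau$ be the first grid time in $[\Delta,2\Delta)$ at which $Y$ exceeds the threshold $s$, with $\tau=\infty$ if there is none. This is the first harvest time of the optimal rule started from $Y_\Delta$. The owner of $X$ can wait until $\tau$, harvest down to the same target, and then follow the same rule. She pays the same fixed costs, and if $\tau=\infty$ she ends with a larger stock. So the left side of \eqref{up} is at least $\E[\Pi_\tau(X_\tau-Y_\tau)\one_{\tau<\infty}]$. Put
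\[
\Pi_*=\inf_{[\Delta,\Delta+\eps]}\Pi,\qquad Z_*=\inf_{[\Delta,\Delta+\eps]}(X-Y).
\]
These two variables are conditionally independent. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\E[\Pi_*]\,\E[Z_*]-\|\Pi_*\|_2\|Z_*\|_2\,\P(\tau>\Delta+\eps)^{1/2}\le\eps\bar\Pi\,(1+\eps e^{\eta\lambda\Delta}).
\end{equation}

We first estimate $\Pi_*$. Let $\mathcal N$ be the standard normal distribution function. Since $P_t>c_1$, $\mu\ge0$ and $\Delta-t\ge\Delta/2$,
\[
\bar\Pi\ge\E(P_\Delta-P_t)^+\ge P_t\big(2\mathcal N(\sigma\sqrt{\Delta-t}/2)-1\big)\ge c\,\sigma P_t .
\]
The map $p\mapsto(p-c_1)^+$ is $1$-Lipschitz. Hence $\operatorname{Var}\Pi_\Delta\le\operatorname{Var}P_\Delta\le C\sigma^2P_t^2$. By Doob's inequality and $\mu\ge0$, we also have $\E[\Pi_\Delta-\Pi_*]\le C\sigma P_t\sqrt\eps$. It follows that
\begin{equation}\label{Pi}
\E[\Pi_*]\ge(1-C\sqrt\eps)\,\bar\Pi,\qquad \|\Pi_*\|_2\le C\bar\Pi .
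\end{equation}
These bounds also hold when $\sigma=0$.

We turn to $Z_*$. Let $G^*=\sup_{0\le s\le s'\le2\Delta}G_{s,s'}$. We have $Y\le X\le\eps G^*$ before time $\Delta$, and $Y\le X\le(\eps+\bar a)G^*$ on $[\Delta,2\Delta]$. By Lemma \ref{lem:basic}(ii),
\[
\eps\,G_{t,\Delta}\,\Xi_\eps\le Z_*\le\eps G^*,\qquad
\Xi_\eps=(1-\eps)\,e^{-2\eta\eps(\Delta+\eps+\bar a)G^*}\inf_{s\in[\Delta,\Delta+\eps]}G_{\Delta,s}.
\]
The variable $\Xi_\eps\in[0,1]$ does not depend on $t$ or $a$, and it tends to $1$ almost surely as $\eps\to0$. The variable $Z_*$ is independent of $\Fc_t$, so its moments can be computed without conditioning. As $\E[G_{t,\Delta}]\ge e^{\eta\lambda\Delta/2}$ and $G_{t,\Delta}\le G^*$, dominated convergence gives
\begin{equation}\label{Z}
\E[Z_*]\ge\eps\big(e^{\eta\lambda\Delta/2}-o(1)\big),\qquad\|Z_*\|_2\le C\eps ,
\end{equation}
uniformly in $t$ and $a$.

Insert \eqref{Pi} and \eqref{Z} in \eqref{CS}, and divide by $\eps\bar\Pi$. We get
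\[
C\,\P(\tau>\Delta+\eps)^{1/2}\ge e^{\eta\lambda\Delta/2}-1-o(1).
\]
We can therefore fix $\eps$ and $\beta\in(0,1/8]$, depending only on the allowed parameters, such that
\begin{equation}\label{wait}
\P(\tau>\Delta+\eps\,|\,\Fc_t)\ge8\beta\qquad\text{on }\{t^*=t\}.
\end{equation}

\medskip
\noindent{\bf Step 3: the set $\Gc$.}
Choose $z>0$ such that $\P(\inf_{t\le\Delta/2}\Phi_{t,\Delta}(\eps^2)<z)\le4\beta$. Given a price path, let $\pi$ be the probability that the free stock started from $a+z$ at time $\Delta$ does not exceed the threshold at any grid time of $[\Delta,\Delta+\eps]$. This is a Borel function of the price path.

If $Y_\Delta\ge a+z$, this stock lies below $Y$. So \eqref{wait} gives $\E[\pi\,|\,\Fc_t]\ge4\beta$ on $\{t^*=t\}$. Since $\pi\le1$, we get $\P(\pi\ge2\beta\,|\,\Fc_t)\ge2\beta$ on this event. The set
\[
\Gc=\{t^*=\infty\}\cup\{\pi\ge2\beta\}
\]
thus has probability at least $2\beta$. This proves (i).

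\medskip
\noindent{\bf Step 4: price paths with $\pi\ge2\beta$.}
Let $z'\in(0,z]$, and consider two free stocks started in $[a,a+z']$. Drive them by independent Brownian motions until they meet, and by a common one afterwards. Before they meet, the logarithm of the ratio of the upper one to the lower one has nonpositive drift and volatility $\gamma\sqrt2$. It starts below $z'/g_0$. We can therefore fix $z'$, independently of $a$, so that they meet within time $\eps$ with probability at least $1-\beta$.

Now start two controlled stocks from $x$ and $y$, and drive them by the same Brownian motion until time $\Delta$. With probability at least $\P(\Phi_{0,\Delta}(\infty)\le z')>0$, both values of $R_{[1]}$ lie in $[a,a+z']$. From then on, use the Brownian motions of the coupling above.

The upper free stock lies below the one started from $a+z$ with the same noise. So, with probability at least $2\beta$, it does not exceed the thresholds on $[\Delta,\Delta+\eps]$, and then neither does the lower one. Hence, with probability at least $\beta$, the two controlled stocks meet before either is harvested. They coincide afterwards. This proves (ii).
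\end{proof}

\subsection{Loss of memory}\label{sec:memory}

\begin{proof}[Proof of Proposition \ref{prop:memory}]
Put $k=\ell-1$, $\varphi_0=U_0$ and $\varphi_1=U_1(\cdot\,;a_\ell)$. By \eqref{revenue}, $|\varphi_1-\varphi_0|\le C(1+r)p$. For $u\in[0,1]$, let $\varphi_u=(1-u)\varphi_0+u\varphi_1\in\Cc$ and
\[
V_x(u)=\Tc_{a_1}\cdots\Tc_{a_k}\varphi_u\,(x,p).
\]
Then $D_\ell(x,p;a)=V_x(1)-V_x(0)$. Let $\E^u_x$ denote expectation under the threshold rule for $\varphi_u$, started from the stock $x$, and put
\[
d_x(u)=\E^u_x\big[(\varphi_1-\varphi_0)(R_{[k]},P_{t_k})\big].
\]
This rule is optimal for $\varphi_u$ and feasible for $\varphi_{u'}$. Hence $V_x(u')\ge V_x(u)+(u'-u)d_x(u)$ for all $u,u'$. So $V_x$ is convex with subgradient $d_x$, and
\[
D_\ell(x,p;a)-D_\ell(y,p;a)=\int_0^1\big(d_x(u)-d_y(u)\big)\,du .
\]
For each $u$, we now have to compare two stocks governed by the \emph{same} optimal rule.

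Fix $u$ and condition on $W$. Then $(R_{[j]})_j$ is a Markov chain, with values in $[g_0,\infty)$ for $j\ge1$. Since $R_{[k]}\le\bar a+\Phi_{t_{k-1},t_k}(\infty)$, the conditional mean of $(\varphi_1-\varphi_0)(R_{[k]},P_{t_k})$ given $R_{[k-1]}$ is at most $CP_{t_k}$ in absolute value, whatever the value of $R_{[k-1]}$.

Let $k_0=\max(0,\lfloor(\ell-3)/2\rfloor)$. For $1\le i\le k_0$, Lemma \ref{lem:coupling} applies to the block $[t_{2i-1},t_{2i+1}]\subset[t_1,t_{k-1}]$. Let $\Gc_i$ be the event that the price path on this block lies in the corresponding set $\Gc$. The transition kernel of the block multiplies the oscillation of a function on $[g_0,\infty)$ by at most $1-c\one_{\Gc_i}$. The other kernels do not increase oscillations. Therefore
\[
|d_x(u)-d_y(u)|\le C\,\E\Big[P_{t_k}\prod_{i=1}^{k_0}(1-c\one_{\Gc_i})\Big].
\]
Let $M_i=e^{-2\mu\Delta}P_{t_{2i+1}}/P_{t_{2i-1}}$. Conditionally on $\Fc_{t_{2i-1}}$, we have $\E[M_i]=1$ and
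\[
\E[M_i\one_{\Gc_i}]\ge\frac{\P(\Gc_i)^2}{\E[1/M_i]}\ge c^2e^{-2\bar\sigma^2\Delta}.
\]
Successive conditioning gives $|d_x(u)-d_y(u)|\le Cpe^{\mu t_k}(1-c^3e^{-2\bar\sigma^2\Delta})^{k_0}$, which proves the result.
\end{proof}

\subsection{Separation and error bounds}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
Consider a grid strategy $\alpha$ with orders in $E_N$. Its arrivals take finitely many values. Let $H_j$ be its net harvest revenue on $[t_j,t_{j+1})$, and let $H_n=U_0(R_{[n]},P_T)$. Put
\[
Y_j=U_{\ell-1}(R_{[j]},P_{t_j};A_{j+1:j+\ell-1}),\qquad 0\le j\le n-\ell+1 .
\]
Since $\ell\le m$, the vector $A_{j+1:j+\ell}$ is $\Fc_{t_j}$-measurable. The definition of $U_\ell$ then gives, for $j\le n-\ell$,
\begin{equation}\label{bell1}
\E[H_j+Y_{j+1}\,|\,\Fc_{t_j}]\le U_\ell(R_{[j]},P_{t_j};A_{j+1:j+\ell})=Y_j+D_\ell(R_{[j]},P_{t_j};A_{j+1:j+\ell}).
\end{equation}
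In the same way,
\begin{equation}\label{bell2}
\E\Big[\sum_{j=n-\ell+1}^nH_j\Big]\le\E[Y_{n-\ell+1}].
\end{equation}
Both inequalities are equalities for the harvest rule of $\hat\alpha$.

By Proposition \ref{prop:memory}, replacing the last term of \eqref{bell1} by $f(P_{t_j};A_{j+1:j+\ell})$ changes its expectation by at most $C\theta^\ell\E[P_{t_{j+\ell}}]$. Summing over $j$, we obtain
\begin{equation}\label{sep}
J(\alpha)\le Y_0+\sum_{j=0}^{n-\ell}\E\big[f(P_{t_j};A_{j+1:j+\ell})\big]-\sum_{i=1}^{n-m}\E\big[(Q_{t_i}+c_3)\xi_i\big]+C\theta^\ell\Lambda .
\end{equation}
For $\hat\alpha$, the reverse inequality holds with $-C\theta^\ell\Lambda$ in place of $C\theta^\ell\Lambda$.

The terms with $j\le m-\ell$ are those of \eqref{vhat}. For $j=i+m-\ell$ with $i\ge1$, the vector $A_{j+1:j+\ell}$ is already known at time $t_i$. The corresponding term thus equals $\E[\bar f(P_{t_i};A_{i+m-\ell+1:i+m})]$. So the part of \eqref{sep} that depends on the orders is
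\[
\sum_{i=1}^{n-m}\E\big[\bar f(P_{t_i};A_{i+m-\ell+1:i+m})-(Q_{t_i}+c_3)\xi_i\big].
\]
The pair $(P,Q)$ is Markov for $(\Fc_t)$. By \eqref{w} and backward induction, this sum is at most $\E[w_1(P_\Delta,Q_\Delta;a_{m-\ell+2:m})]$, with equality for the orders of $\hat\alpha$. Hence
\[
J(\alpha)\le\hat v+C\theta^\ell\Lambda,\qquad J(\hat\alpha)\ge\hat v-C\theta^\ell\Lambda .
\]

Finally, take an arbitrary strategy and round its orders up to $E_N$. This costs at most $K\Lambda'/N$. It keeps the harvests feasible and does not lower the liquidation value, because $g$ is nondecreasing. Lemma \ref{lem:grid} then gives the upper bound on $v$. By induction on $i$, the orders of $\hat\alpha$ are functions of the past prices, so $\hat\alpha$ is blind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Apply Theorem \ref{thm:scheme} with $\ell=m$, use $J(\hat\alpha)\le v^b\le v$, and let $N\to\infty$.
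\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
Take $N=\lceil C/\eps\rceil$ and $\ell=\lceil C\log(2/\eps)\rceil$, with $C$ large. If $\ell\le m$, use Theorem \ref{thm:scheme}. At each date there are at most $(N+1)^\ell$ possible windows of arrivals. Each of them requires $O(\ell N)$ operations in the harvesting and renewal steps.

If $\ell>m$, solve the problem with grid harvests and orders in $E_N$ by ordinary backward induction. This takes $O(N(N+1)^m)$ operations per date. Its error is controlled by the rounding argument above and by Lemma \ref{lem:grid}. In both cases the total is $O(n\ell N(N+1)^\ell)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In case (i), put $r=g_0$. In case (ii), where $b>0$, put $r=Ke^{-2-b\delta}$. In both cases $r\le\bar a\le r_*/4$. We take $q=\kappa e^{\mu\delta}p$, with $\kappa>0$ to be chosen.

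\medskip
\noindent{\bf Step 1: removing the costs.}
Let $\omega=c^m$ in case (i) and $\omega=c/\sqrt m$ in case (ii). We shall prove the following claim.

\emph{Suppose that $c_1=c_2=c_3=0$ and that only grid strategies are allowed. For each $N$ there is $\kappa>0$ such that, for all $p$, the gap between the optimal value and the blind value is at least $c\,\omega^2pe^{\mu T}$.}

This claim suffices. By Lemma \ref{lem:grid}, passing to the grid changes $v$ and $v^b$ by at most $C\Lambda/N$. For fixed $N$ and $m$, the costs change the criterion of a grid strategy by an amount that is bounded independently of $p$ and $q$. Indeed, the number of harvests, the orders and the expected total harvest are bounded. Since $\Lambda\le(m+2)pe^{\mu T}$, the theorem follows by choosing first $N$ large, then $\kappa$, and then $p$ large. From now on the costs are zero.

\medskip
\noindent{\bf Step 2: the marginal value of the stock.}
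We now have $U_k(x,p;a)=p\,u_k(x;a)$, and $u_k$ is concave in $x$ by \eqref{Kconc}. On the factor $u$, the operator $\Pc$ acts by $u\mapsto e^{\mu h}\E[u(\Phi_{0,h}(\cdot))]$. The operator $\Hc$ acts on right derivatives by $u'\mapsto\max(1,u')$. So these derivatives satisfy the recursion of a Snell envelope. This is a discrete form of the link between monotone control and optimal stopping \cite{KS84}. It gives
\begin{equation}\label{snell}
\partial_xu_k(x;a)=\max_{\tau\le t_k}\E\big[e^{\mu\tau}\partial_xX_\tau\big],\qquad
\partial_xX_t=G_{0,t}\exp\Big(-2\eta\int_0^tX_s\,ds\Big).
\end{equation}
Here $X$ is the free stock started from $x$ with arrivals $a$, and $\tau$ ranges over stopping times on the grid.

For $x\le r_*$, formula \eqref{flow} gives
\[
\E[\Phi_{0,h}'(x)]\ge\E\Big[G_{0,h}\Big(1-2\eta x\int_0^hG_{0,s}\,ds\Big)\Big]\ge e^{\eta\lambda h}\big(1-2\eta r_*he^{(\eta\lambda+\gamma^2)\Delta}\big)>1 .
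\]
The last inequality uses $1-e^{-\eta\lambda h}>\eta\lambda he^{-\eta\lambda\Delta}$. So, before $t_k$, an optimal $\tau$ does not stop while $X\le r_*$. For the same reason, the threshold rule does not harvest a stock that is at most $r_*$.

\medskip
\noindent{\bf Step 3: the stock changes the value of an order.}
Define
\[
\Psi(x,e)=e^{-\mu\delta}u_{m+1}(x;g_0,\dots,g_0,g_0+e,g_0),
\]
where $g_0+e$ is the $m$-th arrival. By \eqref{snell}, the slopes of $u_1$ lie in $[1,L]$, with $L=e^{(\mu+\eta\lambda)\Delta}$. Each $\Tc_a$ is monotone and multiplies constants added to $u$ by $e^{\mu\Delta}$. So the slopes of $\Psi(x,\cdot)$ also lie in $[1,L]$. We show that
\begin{equation}\label{cross}
\partial_x\Psi(x,e)-\partial_x\Psi(x,e')\ge\frac{\omega}{r}\,(e'-e)\qquad\text{for } e<e',\quad x\in I:=g_0+[r/2,r].
\end{equation}

Let $X\le X'$ be the free stocks associated with $e$ and $e'$, and let $\tau$ be optimal for $X'$ in \eqref{snell}. The left side of \eqref{cross} is at least $\E[e^{\mu(\tau-\delta)}(\partial_xX_\tau-\partial_xX'_\tau)]$, and this integrand is nonnegative.

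Call a period $[t_i,t_{i+1}]$ \emph{calm} if $G_{t_i,t}\in[1/4,2]$ throughout it and $G_{t_i,t_{i+1}}\le1/2$. Periods are calm independently, with a fixed positive probability. Suppose that a calm period starts with $X'\le2\bar a$. Then $X'\le4\bar a\le r_*$ during it, the next period starts with $X'\le2\bar a$, and $\partial_xX'$ is multiplied by at least $c_0=e^{-2\eta r_*\Delta}/4$.

Suppose that $X'\le r_*$ before time $\delta$, that $X'_\delta\le2\bar a$, and that the last period is calm. Then $\tau=\delta+\Delta$. By Lemma \ref{lem:basic}(ii), $X'-X\ge c_0(e'-e)$ on the last period. Hence
\begin{equation}\label{last}
\partial_xX_\tau-\partial_xX'_\tau=\partial_xX'_\tau\Big(e^{2\eta\int_\delta^{\tau}(X'_s-X_s)\,ds}-1\Big)\ge2\eta\Delta c_0^2\,(e'-e)\,\partial_xX'_\delta .
\end{equation}
In case (i), we require all $m+1$ periods to be calm. Then $\partial_xX'_\delta\ge c_0^m$, and \eqref{cross} follows.

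In case (ii), we require the last period to be calm and
\[
|\gamma B_\delta|\le1,\qquad\gamma B_t\le2+b(\delta-t)/2\quad\text{for all }t\le\delta .
\]
The first condition has probability at least $c/\sqrt m$. Given $\gamma B_\delta=y\in[-1,1]$, the formula for a Brownian bridge crossing a line shows that the second has probability
\[
1-\exp\Big(-\frac{2(2+b\delta/2)(2-y)}{\gamma^2\delta}\Big)\ge1-e^{-b/\gamma^2}.
\]
On this event, $X'_t\le rG_{0,t}\le Ke^{-b(\delta-t)/2}$ for $t<\delta$. So $X'_\delta\le2K=2\bar a$ and
\[
\partial_xX'_\delta\ge e^{b\delta-1-4\eta K/b}\ge c/r .
\]
Now \eqref{cross} follows from \eqref{last}.

\medskip
\noindent{\bf Step 4: improving the best blind strategy.}
The order $\xi_2$ arrives at $T$ and adds $\E[\xi_2(P_T-Q_{t_2})]$ to the criterion. Its optimal choice is deterministic and contributes equally to the two values, so we ignore it.

Put $M=e^{-\mu\Delta}P_\Delta/p$, and let $\zeta_t$ be the harvest at the grid time $t$. If the harvests from time $\Delta$ on are optimal, the criterion is
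\[
p\,\E\Big[M\Big(\sum_{t<\Delta}e^{\mu t}\zeta_t+e^{\mu(\Delta+\delta)}\big(\Psi(R_{[1]},\xi_1)-\kappa\xi_1\big)\Big)\Big].
\]
For a blind strategy, condition on $W$. This fixes $M$ and $\xi_1$, and $B$ remains a Brownian motion. The conditional mean of the inner bracket is then at most
\[
u_{m+2}(r;g_0,\dots,g_0,g_0+\xi_1,g_0)-e^{\mu(\Delta+\delta)}\kappa\xi_1 .
\]
So the blind value is attained by a deterministic order $e_\kappa$ and a threshold rule that does not depend on the price.

Keep this rule during the first period, but choose $\xi_1$ optimally after observing $R_{[1]}$. Up to an arbitrarily small loss, finitely many values of $\xi_1$ suffice. The gain is $pe^{\mu(\Delta+\delta)}\E[\Theta_\kappa(R_{[1]})]$, where
\[
\Theta_\kappa(x)=\max_{e\in[0,K]}\big[\Psi(x,e)-\kappa e\big]-\big[\Psi(x,e_\kappa)-\kappa e_\kappa\big]\ge0 .
\]
Since $2r\le r_*$, Step 2 and Lemma \ref{lem:basic}(iv) show that $R_{[1]}$ has density at least $c/r$ on $I$. With $I_0=g_0+[r/2,3r/4]$, we get
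\begin{equation}\label{gain}
\E[\Theta_\kappa(R_{[1]})]\ge\frac cr\int_{I_0}\big(\Theta_\kappa(x)+\Theta_\kappa(x+r/4)\big)\,dx .
\end{equation}

\medskip
\noindent{\bf Step 5: choice of $\kappa$.}
Fix $x\in I_0$ and put $y=x+r/4$. Write $\Psi(x,\cdot)=\bar\Psi+\psi$ and $\Psi(y,\cdot)=\bar\Psi-\psi$. By \eqref{cross}, $\psi(e')-\psi(e)\ge\nu(e'-e)$ for $e<e'$, where $\nu=\omega/8\le1/2$. Define
\[
\Gamma_x(\kappa)=\max_{e\in[0,K]}\big[\bar\Psi(e)-\kappa e\big].
\]
Let $e_+\ge e_-$ be maximizers at $\kappa-\nu$ and $\kappa+\nu$ respectively. Using $e_+$ for the stock $x$ and $e_-$ for the stock $y$, we obtain
\begin{align*}
\Theta_\kappa(x)+\Theta_\kappa(y)&\ge\bar\Psi(e_+)+\bar\Psi(e_-)-\kappa(e_++e_-)+\nu(e_+-e_-)-2\Gamma_x(\kappa)\\
&=\Gamma_x(\kappa-\nu)+\Gamma_x(\kappa+\nu)-2\Gamma_x(\kappa).
\end{align*}
The function $\Gamma_x$ is convex, with slope $-K$ on $(-\infty,1)$ and slope $0$ on $(L,\infty)$. So the last expression has integral $\nu^2K$ over $\kappa\in[1/2,L+1/2]$.

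Integrate over $x\in I_0$ and use Fubini's theorem. For some $\kappa$ in this interval, the integral in \eqref{gain} is at least $r\nu^2K/(4L)$. Thus $\E[\Theta_\kappa(R_{[1]})]\ge c\,\omega^2$, with a constant that does not depend on $N$. This proves the claim of Step 1, and hence the theorem.
\end{proof}

\end{document}
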